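# Exploring Without a Simulator: $\sqrt K$ Regret in Adversarial MDPs with Linear Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with unknown transitions and adversarial rewards when the action values of every policy are linear in $d$ known features. Existing guarantees for this *linear-Q* model need a simulator. We remove that requirement. Over $K$ episodes of horizon $H$, our algorithm has regret $\widetilde{\mathcal O}(\mathrm{poly}(d,H)\sqrt K)$, which is optimal in $K$. The bound holds with high probability against an adaptive adversary, uses only the total reward of each episode, and needs no coverage condition. It also needs only *differences* of action values to be linear, so the value of a state may be arbitrary. That state value confounds least squares, and we cancel it with instruments built from the learner's own play. The algorithm is not computationally efficient.

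## 1 Introduction

A recommender system guides a user through a session, and a mobile-health service sends a sequence of prompts. In both cases the state space is large, the rewards change over time, and the user cannot be returned to an earlier state to try another action. A standard model for such problems is a Markov decision process (MDP) with fixed unknown transitions and adversarial rewards.

To handle large state spaces, Luo et al. (2021) studied the linear-Q assumption: in every episode, the action-value function of every policy is linear in known features. They obtained regret $\widetilde{\mathcal O}(K^{2/3})$, and Dai et al. (2023) improved this to $\widetilde{\mathcal O}(\sqrt K)$. Both algorithms query a simulator. Without one, progress has relied on the stronger *linear MDP* assumption, under which the transition kernel itself is linear in the features. To our knowledge, it has remained open whether linear-Q alone permits any sublinear regret bound, polynomial in $d$ and $H$, without a simulator.

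We show that it permits $\sqrt K$ regret, and that linear advantages are already enough. We treat policies as the arms of a linear bandit. The feature vector of an arm is the expected feature vector of its trajectory, which is unknown and must be predicted from data generated by other policies.

This prediction faces two obstacles. First, its regression error is correlated with its regressors, because both depend on the states visited. We resolve this with instrumental variables. Second, the regression is correctly specified only along an unknown set of directions. We maintain an ellipsoid around that set and show that persistent prediction uncertainty lets us shrink the ellipsoid.

**Contributions.**

**(i)** We prove $\widetilde{\mathcal O}(\mathrm{poly}(d,H)\sqrt K)$ regret for adversarial linear-Q MDPs without a simulator (Theorem 4.1 and Corollary 5.1). The bound does not depend on the number of states or actions.

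**(ii)** The guarantee allows arbitrary state values, adaptive adversaries and episode-level feedback.

**(iii)** We construct instruments that stay strong under changing policies and require only $\widetilde{\mathcal O}(\mathrm{poly}(d,H)\sqrt K)$ episodes of forced exploration (Lemma B.4).

### 1.1 Related Work

**Adversarial MDPs with Linear Features.** Neu and Olkhovskaya (2020) assume known transitions. The table gives results for unknown transitions and bandit feedback, showing only the dependence on $K$.

| Work | Model | Simulator | Regret |
|---|---|---|---|
| Luo et al. (2021) | linear-Q | yes | $K^{2/3}$ |
| Dai et al. (2023) | linear-Q | yes | $\sqrt K$ |
| Sherman et al. (2023) | linear MDP | no | $K^{6/7}$ |
| Liu et al. (2023; 2026) | linear MDP | no | $\sqrt K$ |
| This paper | linear advantage | no | $\sqrt K$ |

The algorithm of Liu et al. (2026) is computationally efficient. Our outer layer, exponential weights over policies with estimated features and bonuses, follows Liu et al. (2023). Their feature estimates rely on linear transitions. The use of a leverage bonus for high-probability bounds is due to Bartlett et al. (2008).

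**Linear Action Values with a Fixed Reward.** Weisz et al. (2023) proved polynomial sample complexity without a simulator, and Mhammedi (2024) gave an oracle-efficient algorithm. Ke et al. (2026) obtain $\sqrt K$ regret for deterministic transitions. We use two ideas of Weisz et al.: differences between policies' values have linear backups, and a trace test can shrink an ellipsoid enclosing the parameters. Our test uses no rewards, so one ellipsoid serves for every reward the adversary might choose.

**Instrumental Variables in Sequential Decisions.** Centered randomized actions remove unknown baselines in Robins (1994) and Krishnamurthy et al. (2018). Ai et al. (2025) use a learner's adaptive actions as instruments and add exploration when they are weak. Our probes are an instance of this technique. Our other instrument is a sequential form of the jackknife instrument of Angrist et al. (1999). Self-normalized bounds for two-stage least squares appear in Della Vecchia and Basu (2023).

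## 2 Problem Formulation

**The Environment.** The countable state space consists of disjoint layers $\mathcal S_1,\dots,\mathcal S_H$. The action set is finite and contains a reference action $0$. The initial distribution and the transition kernel $P$ are fixed and unknown. The known features satisfy $\phi(s,a)\in\mathbb R^d$, $\|\phi(s,a)\|\le1$ and $\phi(s,0)=0$. The last condition can always be arranged by centering and rescaling.

A *policy* is a map from states to actions, and $\pi_0$ is the policy that always plays $0$. For a reward function $r$, we write $Q_r^\pi$ and $V_r^\pi$ for the value functions and $J_r(\pi)$ for the expected total reward.

**The Adversary.** Fix a known $B\ge1$. A reward function $r$ is *admissible* if, for every policy $\pi$, we have $0\le Q_r^\pi\le1$ and there are vectors $\theta^\pi_{r,h}$ of norm at most $B$ with
$$Q_r^\pi(s,a)-Q_r^\pi(s,0)=\langle\phi(s,a),\theta^\pi_{r,h}\rangle\qquad\text{for all }h,\ s\in\mathcal S_h,\ a.\tag{1}$$
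Before episode $k$, the adversary chooses an admissible $r_k$. It may use the entire past, but not the learner's randomization in episode $k$. We write $J_k=J_{r_k}$.

**Information Available to the Learner.** The learner observes its trajectory $(s_1,a_1,\dots,s_H,a_H)$. It then receives one number $R_k\in[0,1]$, whose conditional mean is $\sum_h r_k(s_h,a_h)$.

**Benchmark and Regret.** For $K\ge2$, define
$$\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^KJ_k(\pi)-\sum_{k=1}^KR_k .$$

**Preview of Main Results.** We use $\widetilde{\mathcal O}$ to hide polylogarithmic factors in $d,H,B,K,1/\delta$. We write $\|x\|_G^2=x^\top Gx$, and $G^+$ denotes the pseudoinverse.

**Theorem 2.1 (Informal).** *Regret $\widetilde{\mathcal O}(\mathrm{poly}(d,H,B)\sqrt K)$ is attainable, and the exponent of $K$ cannot be improved.*

## 3 Methodology: Predicting Policies That Were Never Played

Take a $1/(2HK)$-net of the radius-$B$ ball in $\mathbb R^d$. Let $\Pi$ contain, for every choice of net points $\theta_1,\dots,\theta_H$, the policy that maximizes $\langle\phi(s,\cdot),\theta_h\rangle$ on layer $h$, with ties broken in a fixed order. Then $|\Pi|\le(1+4BHK)^{dH}$, and it suffices to compete with $\Pi$ (Proposition B.1).

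### 3.1 A confounded linear identity

For a trajectory and a policy $f$, define vectors in $\mathbb R^{dH+1}$ by
$$X=\big(1,\phi(s_1,a_1),\dots,\phi(s_H,a_H)\big),\qquad Y^f=\big(0,\phi(s_1,f(s_1)),\dots,\phi(s_H,f(s_H))\big).$$
Both are observable. Let $x^f=\mathbb E^fX$ and $e_0=(1,0,\dots,0)$. When $f$ generates the trajectory, $X=e_0+Y^f$.

For each admissible $r$, fix the parameters in (1) and set
$$z_r^f=\big(J_r(f),\theta^f_{r,1},\dots,\theta^f_{r,H}\big),\qquad\vartheta_r=z_r^{\pi_0},\qquad\mathcal U=\{z_r^f:r\text{ admissible},\ f\in\Pi\}.$$
The set $\mathcal U$ is unknown but deterministic. Its elements satisfy $\|z\|^2\le2HB^2$.

Call $(z,w)$ an *$f$-valid pair* if $z\in\mathcal U$, $\|w\|^2\le5H^3B^2$, and there is a function $F$ on states with $|F|\le H$ such that, on every trajectory,
$$\varepsilon:=\langle Y^f,z\rangle-\langle X,w\rangle=\sum_{h=1}^H\big(F(s_h)-PF(s_{h-1},a_{h-1})\big).\tag{2}$$
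Here $PF(s,a)$ is the expected value of $F$ at the next state, and $PF(s_0,a_0)$ means $\mathbb EF(s_1)$. Thus $|\varepsilon|\le2H^2$, and $\varepsilon$ has mean zero however the actions are chosen. Proposition B.2 shows that every $z\in\mathcal U$ has an $f$-valid partner, and that $z_r^f-\vartheta_r$ is a partner of $z_r^f$.

Least squares does not estimate $w$, because in general $\mathbb E[X\varepsilon]\ne0$. For example, take $H=1$ and $z=(v,\theta)$. On data generated by $f$, the coefficient $(0,\theta)$ fits perfectly. Yet the action has no effect on $Y^f$, and the correct coefficient is $(\mathbb E\langle Y^f,z\rangle,0)$.

### 3.2 Repeated policies and probes as instruments

We divide time into *blocks*. Each block uses a small *pool* of policies. Every episode $t$ receives an instrument $\psi_t$ and a sign $\sigma_t$, according to its type.

- **Warm-up.** Play a pool policy once. Set $\psi_t=0$ and $\sigma_t=1$.
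- **Probe of $(f,h)$.** Follow $f$ until $s_h$ and draw a uniform sign $\sigma_t$. Play $f(s_h)$ if $\sigma_t=1$ and $0$ otherwise, then play $0$ until the end. Let $\psi_t$ equal $\phi(s_h,f(s_h))$ in the coordinates of layer $h$ and zero elsewhere.
- **Regular.** Play a pool policy $f_t$. Set $\sigma_t=1$, and let $\psi_t$ be the average of $X$ over the earlier warm-up and regular plays of $f_t$ in this block.

Regular instruments estimate $x^{f_t}$ with noise, so they can be weak. However, the total squared noise of a running mean grows only logarithmically with the number of plays. A few probes per pool policy therefore compensate for it in every direction.

Summing over all episodes so far, define
$$G=I+\sum_t\psi_t\psi_t^\top,\qquad A=\sum_t\sigma_t\psi_tX_t^\top,\qquad C^f=\sum_t\sigma_t\psi_t(Y_t^f)^\top,$$
$$W^f=(I+A^\top G^{-1}A)^{-1}A^\top G^{-1}C^f.\tag{3}$$
The vector $W^fz$ is the ridge two-stage least squares estimate of a partner of $z$.

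### 3.3 Three further components

**Predicted features.** We maintain positive definite matrices $S$ and $\Lambda$ such that $\|z\|_S^2\le\frac12$ and $\|W^fz-w\|_\Lambda^2\le\frac12$ for all $f$-valid pairs. Define
$$\rho^f(x)=e_0+(W^f-I)^\top x,\qquad b(f)^2=\min_x\Big\{\|\rho^f(x)\|_{S^{-1}}^2+\|x\|_{\Lambda^{-1}}^2\Big\},\tag{4}$$
and let $\hat x^f$ be the minimizer. Then $\langle\hat x^f,\vartheta_r\rangle$ is within the *width* $b(f)$ of $J_r(f)$ for every admissible $r$ (Lemma B.7).

**Cuts.** The observed residual $\rho^{f_t}(X_t)$ is, on average, nearly orthogonal to $\mathcal U$. If the widths stay large while $G$ barely grows, this residual must correlate with its prediction $\rho^{f_t}(\hat x^{f_t})$. That correlation identifies directions in which $\mathcal U$ is thin, and we enlarge $S$ in those directions.

**Small pools.** Sampling directly from exponential weights might never repeat a policy. Proposition B.3 replaces the weights by a distribution on $\mathcal O(d^2H^2)$ policies. Reweighting this pool tracks the mean predicted feature exactly for a whole block.

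### 3.4 The `Repeat-and-Probe` algorithm

Let $C_0$ be a sufficiently large absolute constant, and set
$$D=dH+2,\quad\iota=C_0\log\frac{2BDK}\delta,\quad L=D\iota,\quad m=\lceil6H\iota\rceil,\quad\kappa=4H\iota^2L,$$
$$\alpha=90\kappa H^3(HL+B^2),\quad\omega=9\alpha\kappa D,\quad T_0=16DL\omega,$$
$$n=\max\Big\{2,\Big\lceil DH\sqrt{\iota K/(LT_0)}\Big\rceil\Big\},\qquad\eta=\frac1{40D^2Ln}.$$

**Algorithm 1: `Repeat-and-Probe`.** Initialize $S=I/(8HB^2)$ and let $p$ be uniform on $\Pi$. Stop as soon as $K$ episodes have been played.

1. Begin an *epoch*. Compute (3), set $G_0=G$ and $\Lambda=G_0/\alpha$, and compute (4). Keep $W^f,\Lambda,S,\hat x^f,b(f)$ fixed during the epoch. Set $T=0$ and $M=0$.
2. Run `Block`. After each regular episode $t$, update
$$T\leftarrow T+b(f_t)^2,\qquad M\leftarrow M+S^{-1/2}\rho^{f_t}(\hat x^{f_t})\,\rho^{f_t}(X_t)^\top .$$
3. If $\det G>2\det G_0$, go to Step 1.
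4. If $T\ge T_0$, make the *cut* $S\leftarrow S+M^\top M/(4L\omega T)$ and go to Step 1. Otherwise go to Step 2.

**Algorithm 2: `Block`.**

1. Set $\bar b(f)=\min\{1,b(f)\}$ and $g(f)=(1,\hat x^f\mathbf 1\{b(f)\le1\})\in\mathbb R^D$. Let $\nu$ be the design of Lemma A.4 for $g$, and let $\tilde p=(1-\frac1n)p+\frac1n\nu$. Define
$$\Sigma=\mathbb E_{\tilde p}[gg^\top],\quad\ell(f)=\|g(f)\|_{\Sigma^+}^2,\quad u(f)=\bar b(f)+\frac{2\ell(f)}n,\quad\Delta=n\,\mathbb E_{\tilde p}[\bar b^2].$$
2. Obtain $q$ from Proposition B.3. Its support is the pool. For each pool policy $f$, run one warm-up and, for every $h$, run $m$ probes of $(f,h)$.
3. Run $n$ regular episodes. In episode $t$, let $p_t$ be the current $p$ and let $\tilde p_t=(1-\frac1n)p_t+\frac1n\nu$.
   - If $|\tilde p_t-\tilde p|\le\tilde p/(2D)$ pointwise, let $q_t$ be the reweighting of $q$ that Proposition B.3 gives for $\tilde p_t$. Otherwise let $q_t=q$.
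   - Play $f_t\sim q_t$. With $\Sigma_t=\mathbb E_{q_t}[gg^\top]$, set $\hat r_t(f)=g(f)^\top\Sigma_t^+g(f_t)R_t$.
   - If $\Delta\le1$, update $p(f)\propto p_t(f)\exp\big(\eta(\hat r_t(f)+u(f))\big)$.

## 4 Main Results: Upper and Lower Bounds

**Theorem 4.1.** *For every $\delta\in(0,1)$ and every adversary that chooses admissible rewards, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)=\widetilde{\mathcal O}\Big(d^4H^{15/2}\sqrt{(dH^2+B^2)K}\Big).$$

The rate comes from balancing the block length. Up to polynomial and logarithmic factors, probes cost $K/n$, while prediction errors and the slow movement of the weights cost $n$. Taking $\delta=1/K$ gives the same bound in expectation.

**Theorem 4.2.** *If $K\ge(dH)^2$, every algorithm has expected regret at least $dH\sqrt K/32$ on some instance with $B=1$ and a fixed admissible reward.*

This is the standard hypercube lower bound for linear bandits (Dani et al., 2007), placed in our model. It shows that Theorem 4.1 is optimal in $K$ up to logarithms. A polynomial gap in $d$ and $H$ remains.

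## 5 Practical Considerations

### 5.1 Linear-Q MDPs

**Corollary 5.1.** *Suppose per-step losses lie in $[0,1]$ and the learner observes each episode's total loss. Suppose also that in every episode and layer, the action values of every policy have the form $\langle\varphi(s,a),\theta\rangle$, with $\|\varphi\|\le1$ and $\|\theta\|\le\sqrt dH$. Then regret $\widetilde{\mathcal O}(d^{9/2}H^{19/2}\sqrt K)$ is attainable without a simulator.*

*Proof.* Use the rewards $(1-\text{loss})/H$ and the features $\phi(s,a)=(\varphi(s,a)-\varphi(s,0))/2$. Equation (1) holds with parameter $-2\theta/H$, so $B=2\sqrt d$. Apply Theorem 4.1 and multiply by $H$. ∎

### 5.2 Arbitrary passive dynamics

Suppose that only the effect of acting is linear:
$$P(\cdot\mid s,a)=P(\cdot\mid s,0)+\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_k(s,a)=r_k(s,0)+\langle\phi(s,a),\lambda_{k,h}\rangle\in[0,1/H].$$
Then (1) holds with $\theta^\pi_{r_k,h}=\lambda_{k,h}+\sum_{s'}\mu_h(s')V^\pi_{r_k}(s')$. If both terms have norm at most $\sqrt d$, the regret is $\widetilde{\mathcal O}(d^{9/2}H^{17/2}\sqrt K)$. Neither $P(\cdot\mid s,0)$ nor $r_k(s,0)$ needs a model.

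### 5.3 Computation

The algorithm keeps a weight for every policy in $\Pi$, so its running time is exponential in $dH$. Our guarantee is statistical.

## 6 Conclusion

Adversarial linear-Q MDPs admit $\sqrt K$ regret without a simulator, even when only advantages are linear and only episode totals are observed. We leave open the optimal dependence on $d$ and $H$, and whether the same adversarial guarantee is attainable in polynomial time.

## A Auxiliary Lemmas

In Lemmas A.1–A.3, each conclusion holds with probability at least $1-\delta'$. We write $\mathbb E_i$ for expectation conditional on the past.

**Lemma A.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $v_i$ be predictable vectors, and let $\xi_i$ be martingale differences with $|\xi_i|\le c$. Put $V_t=I+\sum_{i\le t}v_iv_i^\top$. Then, for all $t$,*
$$\Big\|\sum_{i\le t}v_i\xi_i\Big\|_{V_t^{-1}}^2\le c^2\big(\log\det V_t+2\log(1/\delta')\big).$$

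**Lemma A.2 (Freedman-type bounds).**

*(a) For martingale differences with $|\xi_i|\le c$ and all $t$,*
$$\Big|\sum_{i\le t}\xi_i\Big|\le\frac1c\sum_{i\le t}\mathbb E_i\xi_i^2+c\log(2/\delta').$$

*(b) For adapted $Z_i\in[0,c]$ and all $t$,*
$$\Big|\sum_{i\le t}(Z_i-\mathbb E_iZ_i)\Big|\le\frac12\sum_{i\le t}\mathbb E_iZ_i+2c\log(2/\delta').$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, the processes $\exp(\pm\sum\xi_i/c-\sum\mathbb E_i\xi_i^2/c^2)$ are supermartingales. Ville's inequality gives (a). For (b), apply (a) with $2c$ in place of $c$ and use $\mathbb E_iZ_i^2\le c\,\mathbb E_iZ_i$. ∎

**Lemma A.3 (Pinelis, 1994).** *The average of $i$ independent centered vectors of Euclidean norm at most $c$ has squared norm at most $2c^2\log(2/\delta')/i$.*

**Lemma A.4 (Kiefer and Wolfowitz, 1960).** *For $g:\Pi\to\mathbb R^D$, there is a distribution $\nu$ such that every $g(f)$ lies in the range of $\Sigma_\nu=\mathbb E_\nu[gg^\top]$ and satisfies $\|g(f)\|_{\Sigma_\nu^+}^2\le D$.*

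**Lemma A.5 (Standard exponential-weights bound).** *If $p_t(f)\propto\exp(\eta\sum_{i<t}y_i(f))$ and $|\eta y_t|\le1$, then for every $f$,*
$$\sum_ty_t(f)\le\sum_t\mathbb E_{p_t}y_t+\frac{\log|\Pi|}\eta+\eta\sum_t\mathbb E_{p_t}y_t^2 .$$

## B Omitted Proofs in Section 4

### B.1 Structural Propositions

**Proposition B.1.** *For all admissible $r_1,\dots,r_K$, we have $\max_{f\in\Pi}\sum_kJ_k(f)\ge\max_\pi\sum_kJ_k(\pi)-1$.*

*Proof.* Values are linear in the reward, so the average reward is admissible. Round the parameters of its optimal policy to the net, and let $f\in\Pi$ be the resulting greedy policy. By (1), the optimal values for the average reward satisfy $Q^*(s,f(s))\ge V^*(s)-1/(HK)$ at every state. Summing over layers shows that $f$ is $1/K$-optimal for the average reward. ∎

**Proposition B.2.** *For every $z\in\mathcal U$ and $f\in\Pi$, there is a $w$ such that $(z,w)$ is $f$-valid. For $z=z_r^f$, one may take $w=z_r^f-\vartheta_r$.*

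*Proof.* Write $z=z_r^{f'}$ and drop the subscript $r$. Set $c(s)=Q^{f'}(s,f(s))-Q^{f'}(s,0)\in[-1,1]$, so that $\langle Y^f,z\rangle=\sum_hc(s_h)$. Define $F$ backward by $F(s)=c(s)+PF(s,0)$, with $PF=0$ on the last layer. Then $|F|\le H$.

Let $\pi_l$ play $0$ before layer $l$, play $f$ on layer $l$, and play $f'$ afterward. Let $\pi_l'$ be the same policy except that it plays $0$ on layer $l$. For $s\in\mathcal S_h$,
$$PF(s,a)=\sum_{l>h}\big(Q^{\pi_l}(s,a)-Q^{\pi_l'}(s,a)\big).$$
By (1), the vector $w_h=\sum_{l>h}(\theta_h^{\pi_l}-\theta_h^{\pi_l'})$ therefore satisfies
$$PF(s,a)-PF(s,0)=\langle\phi(s,a),w_h\rangle.\tag{5}$$
Set $w=(\mathbb EF(s_1),w_1,\dots,w_H)$. Then $\|w\|^2\le H^2+4H^3B^2\le5H^3B^2$. By (5),
$$c(s_h)-\langle\phi(s_h,a_h),w_h\rangle=F(s_h)-PF(s_h,a_h).$$
Summing over $h$ and subtracting $\mathbb EF(s_1)$ gives (2).

If $f'=f$, backward induction gives $F=V^f-V^{\pi_0}$ and $PF=Q^f-Q^{\pi_0}$. Thus (5) also holds with $w_h=\theta_h^f-\theta_h^{\pi_0}$, and $\mathbb EF(s_1)=J(f)-J(\pi_0)$. This choice is $w=z_r^f-\vartheta_r$, whose squared norm is at most $1+4HB^2$. ∎

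**Proposition B.3.** *In Algorithm 2, there is a distribution $q$ on at most $2D^2+2$ policies with $\mathbb E_q[gg^\top]=\Sigma$ and $\mathbb E_q[\bar b^2]=\Delta/n$, which also has the following property. For every distribution $p'$ with $|p'-\tilde p|\le\tilde p/(2D)$, there is a distribution $q'$ with $|q'-q|\le q/2$ and $\mathbb E_{q'}g=\mathbb E_{p'}g$.*

*Proof.* The set $\mathcal Z=\{\mathbb E_{\tilde p}[cg]:c\in[-1,1]^\Pi\}$ is compact. From $\mathcal Z$, choose a basis $\mathbb E_{\tilde p}[c_ig]$ of its span with maximal absolute determinant. The basis has at most $D$ elements. By Cramer's rule, every point of $\mathcal Z$ has coefficients in $[-1,1]$ in this basis. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Together, $gg^\top$, the vectors $c_ig$, and $\bar b^2$ have at most $2D^2+1$ coordinates. Carathéodory's theorem gives a distribution $q$ on at most $2D^2+2$ points that matches all their $\tilde p$-expectations. It also matches the mean of $g$, which is the first column of $gg^\top$.

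Since $\mathbb E_{p'}g-\mathbb E_{\tilde p}g\in\mathcal Z/(2D)$, this difference equals $\sum_i\lambda_i\mathbb E_q[c_ig]$ with $|\lambda_i|\le1/(2D)$. Take $q'=q\,(1+\sum_i\lambda_ic_i)$. Then $|q'-q|\le q/2$ and the means agree. The first coordinate of the mean shows that $q'$ has total mass one. ∎

### B.2 Lemmas Supporting Theorem 4.1

We apply Lemmas A.1 and A.2 with $\delta'=(2BDK/\delta)^{-c_1D}$, and Lemma A.3 with $\delta'=(2BDK/\delta)^{-c_1}$. Every net below is chosen inside the deterministic set that it covers. These nets and $\Pi$ have size $(2BDK)^{\mathcal O(D)}$. Since $n\le K$, Lemma A.3 is used $\mathrm{poly}(D,K)$ times. Hence, for an absolute constant $c_1$, all the invoked inequalities hold together with probability at least $1-\delta$. **We work on this event.**

Taking $x=0$ in (4) gives $b(f)^2\le8HB^2$, and always $\|\psi_t\|^2\le2H$. All log-determinants that arise from Lemma A.1 are therefore $\mathcal O(D\log(2BDK))$. None of these bounds depends on $C_0$. We may thus choose $C_0$ so that:

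- the logarithmic factors in Lemmas A.1, A.2 and A.5 are at most $L$;
- $8\log(2/\delta')\le\iota$ in Lemma A.3;
- $\iota\ge\max\{16,1+\log K\}$.

For a regular episode, write $x_t=x^{f_t}$ and $b_t=b(f_t)$.

**Lemma B.4 (Instrument strength).** *At every block boundary,*
$$\sum_{\rm reg}x_tx_t^\top\preceq2\kappa G\qquad\text{and}\qquad G\preceq9\kappa\,(I+A^\top G^{-1}A).$$

*Proof.* We first show that the probes dominate the noise in the regular instruments:
$$\sum_{\rm reg}(\psi_t-x_t)(\psi_t-x_t)^\top\preceq\frac12\sum_{\rm probe}\psi_t\psi_t^\top+\kappa I.\tag{6}$$

The transitions are fixed. At the start of a block, we may therefore draw $n+1$ independent trajectories for each pool policy $f$, and reveal them in order in its warm-up and regular plays. Its $i$-th regular play uses the average $\bar X_i$ of the first $i$ trajectories.

Fix a unit vector $v$ with layer components $v_h$, and define
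$$Z=\sum_{i=1}^n\langle\bar X_i-x^f,v\rangle^2,\qquad\Phi_f=\sum_h\mathbb E^f\langle\phi(s_h,f(s_h)),v_h\rangle^2 .$$
Cauchy–Schwarz gives $\mathrm{Var}^f\langle X,v\rangle\le H\Phi_f$, so $\mathbb EZ\le H\iota\Phi_f$. Since $\|X-x^f\|\le2\sqrt H$, Lemma A.3 gives $\|\bar X_i-x^f\|^2\le H\iota/i$. Hence $Z\le H\iota^2$ for all $v$.

Let $\Phi$ be the sum of $\Phi_f$ over all completed blocks and their pool policies. Apply Lemma A.2(b) to the variables $\min\{Z,H\iota^2\}$, ordered by block and policy. Apply it separately to the probe variables $\langle\psi_t,v\rangle^2\in[0,1]$, whose conditional means sum to $m\Phi$. This gives
$$\sum_{\rm reg}\langle\psi_t-x_t,v\rangle^2\le\tfrac32H\iota\Phi+2H\iota^2L,\qquad\sum_{\rm probe}\langle\psi_t,v\rangle^2\ge\tfrac m2\Phi-2L.$$
Because $m\ge6H\iota$, (6) holds in direction $v$ with $2H\iota^2L+L$ in place of $\kappa$. We use this on a $1/(8HK)$-net of the sphere. The difference of the two sums in (6) has operator norm at most $4HK$, so passing to all unit vectors adds at most $1$. This proves (6).

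The first claim now follows from $x_tx_t^\top\preceq2\psi_t\psi_t^\top+2(\psi_t-x_t)(\psi_t-x_t)^\top$.

For the second claim, condition on the past together with the choice of $f_t$ in a regular episode. In a probe, condition on everything through $s_h$. In this filtration $\psi_t$ is predictable. The conditional mean of $\sigma_tX_t$ is $x_t$ in a regular episode. In a probe it is $\psi_t/2$, since $\sigma_t$ is centered and all features after layer $h$ vanish. Let
$$\bar A=\sum_{\rm reg}\psi_tx_t^\top+\frac12\sum_{\rm probe}\psi_t\psi_t^\top .$$
Lemma A.1 with $c=2\sqrt{2H}$, applied on a $\frac12$-net of the sphere, gives $\|G^{-1/2}(A-\bar A)\|^2\le32HL$.

For a unit vector $v$, the inequality $ab\ge\frac12a^2-\frac12(a-b)^2$ and (6) give $v^\top\bar Av\ge\frac14\|v\|_G^2-\kappa$. On the other hand, $v^\top\bar Av\le\frac18\|v\|_G^2+2\|\bar Av\|_{G^{-1}}^2$. Therefore
$$\|v\|_G^2\le16\|\bar Av\|_{G^{-1}}^2+8\kappa\le32\|Av\|_{G^{-1}}^2+1024HL+8\kappa\le9\kappa\big(1+\|Av\|_{G^{-1}}^2\big).\qquad∎$$

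**Lemma B.5 (Regression error).** *In every epoch, $\|W^fz-w\|_\Lambda^2\le\frac12$ for all $f\in\Pi$ and all $f$-valid pairs $(z,w)$.*

*Proof.* We have $C^fz-Aw=\sum_t\psi_t\sigma_t\varepsilon_t$, with $\varepsilon_t$ as in (2). In the filtration of the preceding proof, $\sigma_t\varepsilon_t$ is a martingale difference. For regular episodes this follows directly from (2). In a probe, the terms of (2) through layer $h$ are already determined and are multiplied by a centered sign. The later terms have mean zero given that sign.

Lemma A.1 gives $\|C^fz-Aw\|_{G^{-1}}\le2H^2\sqrt L$ on a $1/(4HK)$-net of the $f$-valid pairs. Since $\|A\|,\|C^f\|\le2HK$, every $f$-valid pair satisfies
$$\|C^fz-Aw\|_{G^{-1}}^2\le(2H^2\sqrt L+1)^2\le5H^4L.$$

The vector $W^fz$ minimizes the nonnegative quadratic $w'\mapsto\|C^fz-Aw'\|_{G^{-1}}^2+\|w'\|^2$. Evaluating this quadratic at $w$ gives
$$\|W^fz-w\|_{I+A^\top G^{-1}A}^2\le5H^3(HL+B^2).$$
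Lemma B.4, applied at the start of the epoch, now gives $\|W^fz-w\|_{G_0}^2\le\alpha/2$. ∎

**Lemma B.6 (Cuts).** *At every cut, $\|Mz\|^2\le\omega T$ for all $z\in\mathcal U$, and $\det S$ at least doubles. There are at most $L$ cuts and at most $2L+1$ epochs.*

*Proof.* Consider an epoch that ends in a cut. All sums below run over its regular episodes. Write $\rho_t=\rho^{f_t}(X_t)$, $\hat x_t=\hat x^{f_t}$ and $v_t=S^{-1/2}\rho^{f_t}(\hat x_t)$. Then $M=\sum_tv_t\rho_t^\top$, and (4) gives $\|v_t\|\le b_t$ and $\|\hat x_t\|_{\Lambda^{-1}}\le b_t$.

At the cut, $G\succeq G_0$ and $\det G\le2\det G_0$, so $G\preceq2G_0$. By Lemma B.4,
$$\sum_t\|x_t\|_{\Lambda^{-1}}^2\le4\alpha\kappa D.\tag{7}$$
Also, $\|W^f\|\le\|C^f\|\le2HK$ implies $\|\rho_t\|\le4H^2K$. Hence
$$\|M\|\le4H^2K^2\sqrt T.\tag{8}$$

*The cut is small on $\mathcal U$.* Fix $z\in\mathcal U$ and an $f$-valid partner $w^f$ for each $f$. Put $\zeta_t=W^{f_t}z-w^{f_t}$. Since $X_t=e_0+Y_t^{f_t}$, equation (2) gives
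$$\langle\rho_t,z\rangle=\langle x_t,\zeta_t\rangle+\xi_t,\qquad\xi_t=\langle X_t-x_t,\zeta_t\rangle-\varepsilon_t .$$
By Lemma B.5, (7) and Cauchy–Schwarz,
$$\Big\|\sum_tv_t\langle x_t,\zeta_t\rangle\Big\|\le\sqrt{2\alpha\kappa DT}.$$

Given the past and $f_t$, the variable $\xi_t$ is centered. It satisfies $|\xi_t|\le\sqrt{2H\alpha}+2H^2\le2\sqrt{H\alpha}$ whenever $\|\zeta_t\|^2\le\alpha/2$. This last condition is predictable, and it holds by Lemma B.5 because $G_0\succeq I$.

For each epoch index, apply Lemma A.1 to $\xi_t$ multiplied by the indicator of that condition, with $v_t$ set to zero outside the epoch. Using $\|I+\sum_tv_tv_t^\top\|\le1+T\le2T$, we obtain
$$\Big\|\sum_tv_t\xi_t\Big\|\le\sqrt{8H\alpha LT}\le\tfrac12\sqrt{\alpha\kappa DT}.\tag{9}$$
We use this on a $1/(4H^2K^2)$-net of $\mathcal U$. By (8), extending the bound on $\|Mz\|$ to all of $\mathcal U$ adds at most $\sqrt T$. Altogether, $\|Mz\|\le3\sqrt{\alpha\kappa DT}=\sqrt{\omega T}$.

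*The cut doubles the determinant.* In the norm of (4), $(\rho^f(\hat x^f),\hat x^f)$ is the point of least norm in the affine space $\{(\rho^f(x),x)\}$. Its inner product with every point of that space is therefore $b(f)^2$. Taking $x=X_t$ and summing gives
$$\operatorname{tr}(MS^{-1/2})=T-\sum_t\hat x_t^\top\Lambda^{-1}x_t-\sum_t\hat x_t^\top\Lambda^{-1}(X_t-x_t).$$
By (7), the first sum is at most $2\sqrt{\alpha\kappa DT}$. Each term of the second sum is $b_t$ times a martingale difference bounded by $2\sqrt{H\alpha}$. The scalar case of Lemma A.1 bounds that sum exactly as in (9). Thus
$$\operatorname{tr}(MS^{-1/2})\ge T-\sqrt{\omega T}\ge T/2,$$
and so $\|MS^{-1/2}\|_F^2\ge T^2/(4D)$. Since $\det(I+N)\ge1+\operatorname{tr}N$ for $N\succeq0$, the cut multiplies $\det S$ by at least $1+T/(16DL\omega)\ge2$.

*Counting.* By (8), each of at most $K$ cuts adds a matrix of norm at most $16H^4K^4$ to $S$. The determinant therefore grows in total by a factor of at most $(1+128H^5K^5B^2)^D$, which is at most $2^L$ for large $C_0$. So there are at most $L$ cuts. Likewise $\det G\le(1+2HK)^D\le2^L$, so at most $L$ epochs end in Step 3. ∎

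**Lemma B.7 (Prediction).** *In every epoch, every $f\in\Pi$ and every admissible $r$ satisfy*
$$|J_r(f)-\langle g(f),(0,\vartheta_r)\rangle|\le\bar b(f).$$
*Moreover, if $\Delta_j$ is the value of $\Delta$ in block $j$, then $\mathcal D:=\sum_j\min\{1,\Delta_j\}=\mathcal O(LT_0)$.*

*Proof.* Initially $\|z\|_S^2\le\frac14$ on $\mathcal U$. By Lemma B.6, each of at most $L$ cuts adds at most $1/(4L)$. Hence $\|z\|_S^2\le\frac12$ throughout.

Take $z=z_r^f$ and $w=z-\vartheta_r$. The definition of $\rho^f$ gives
$$J_r(f)-\langle\hat x^f,\vartheta_r\rangle=\langle\rho^f(\hat x^f),z\rangle-\langle\hat x^f,W^fz-w\rangle .$$
By Cauchy–Schwarz, Proposition B.2 and Lemma B.5, the absolute value of the right side is at most $b(f)$. This proves the first claim when $b(f)\le1$. When $b(f)>1$, the claim says only that $|J_r(f)|\le1$.

For the second claim, let $\hat\Delta_j$ be the sum of $\bar b(f_t)^2$ over the regular episodes of block $j$. In each epoch, the blocks before the last contribute less than $T_0$ in total. Hence
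$$\sum_j\min\{1,\hat\Delta_j\}\le(2L+1)(T_0+1).$$
Since $q_t\ge q/2$ and $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_{q_t}e^{-\bar b^2}\le e^{-\Delta_j/(4n)}$. Whether a block will be completed is known at its start. For a complete block, therefore,
$$\mathbb E_j\min\{1,\hat\Delta_j\}\ge1-\mathbb E_je^{-\hat\Delta_j}\ge1-e^{-\Delta_j/4}\ge\tfrac15\min\{1,\Delta_j\}.$$
Apply Lemma A.2(b), and add $1$ for a possible incomplete final block. ∎

### B.3 Proof of Theorem 4.1

Let $\mathcal I$ be the set of regular episodes in blocks with $\Delta\le1$. For $t\in\mathcal I$, write $\bar b_t,\ell_t,u_t,\Delta_t$ for the quantities of its block, and put $y_t=\hat r_t+u_t$. Here $\mathbb E_t$ conditions on the past and on $r_t$, but not on $f_t$.

**Step 1: Accuracy of the reward estimates.** Always $q/2\le q_t\le3q/2$, so $\Sigma/2\preceq\Sigma_t\preceq3\Sigma/2$. Lemma A.4 gives $\ell_t\le Dn$. It follows that
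$$u_t\le3D,\qquad|\hat r_t(f)|\le2Dn,\qquad\mathbb E_t\hat r_t(f)^2\le\|g(f)\|_{\Sigma_t^+}^2\le2\ell_t(f).$$
We have $\mathbb E_t\hat r_t(f)=g(f)^\top\Sigma_t^+\mathbb E_{q_t}[gJ_t]$. By Lemma B.7 and Cauchy–Schwarz,
$$|\mathbb E_t\hat r_t(f)-J_t(f)|\le\bar b_t(f)+\sqrt{2\ell_t(f)\cdot\frac{3\Delta_t}{2n}}\le\bar b_t(f)+\frac{\ell_t(f)}n+\Delta_t .$$
Apply Lemma A.2(a) with $c=4Dn$, for every $f$ and every starting time. For every interval $\mathcal J$ of episodes, we obtain
$$\Big|\sum_{t\in\mathcal J\cap\mathcal I}\big(\hat r_t(f)-J_t(f)\big)\Big|\le\sum_{t\in\mathcal J\cap\mathcal I}\big(u_t(f)+\Delta_t\big)+4DnL.\tag{10}$$

**Step 2: The pool tracks the weights.** By (10), the partial sums of $\hat r_t(f)$ and of $y_t(f)$ within a block have absolute value at most $n(2+6D)+4DnL\le5DnL$. Each normalized weight therefore changes during the block by a factor in $[e^{-1/(4D)},e^{1/(4D)}]$. Consequently $|\tilde p_t-\tilde p|\le\tilde p/(2D)$ and $p_t\le3\tilde p$. In particular, $\mathbb E_{q_t}g=\mathbb E_{\tilde p_t}g$.

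This common mean is the first column of $\Sigma_t$, and the first coordinate of $g(f_t)$ is $1$. Hence $\mathbb E_{\tilde p_t}\hat r_t=R_t$. There are at most $K/n+1$ blocks, and $\nu$ is fixed within each. Therefore
$$\Big(1-\frac1n\Big)\sum_{t\in\mathcal I}\mathbb E_{p_t}\hat r_t=\sum_{t\in\mathcal I}\Big(R_t-\frac1n\mathbb E_\nu\hat r_t\Big)\le\sum_{t\in\mathcal I}R_t+5DL\Big(\frac Kn+1\Big).\tag{11}$$

**Step 3: Exponential weights.** Since $p_t\le3\tilde p$ and $\mathbb E_{\tilde p}\ell_t\le D$,
$$\mathbb E_{p_t}u_t\le3\sqrt{\Delta_t/n}+6D/n\le3\Delta_t+9D/n.$$
Also $\mathbb E_{p_t}[gg^\top]\preceq6\Sigma_t$, so $\mathbb E_{p_t}\hat r_t^2\le6\|g(f_t)\|_{\Sigma_t^+}^2$. This squared norm is at most $2Dn$ and has conditional mean at most $D$. Lemma A.2(b) bounds its sum by $\frac32DK+4DnL$. Together with $u_t\le3D$, this gives
$$\eta\sum_{t\in\mathcal I}\mathbb E_{p_t}y_t^2=\mathcal O(K/n+1).$$

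We have $|\eta y_t|\le1$ and $\sum_{t\in\mathcal I}\Delta_t\le n\mathcal D$. By (10) and Lemma A.5, every $f\in\Pi$ satisfies
$$\sum_{t\in\mathcal I}J_t(f)\le\sum_{t\in\mathcal I}\mathbb E_{p_t}\hat r_t+\mathcal O\big(n\mathcal D+nD^2L^2+DK/n\big).$$
Multiply by $1-1/n$, which lowers the left side by at most $K/n$, and apply (11):
$$\sum_{t\in\mathcal I}\big(J_t(f)-R_t\big)\le\mathcal O\big(n\mathcal D+nD^2L^2+DLK/n\big).$$

**Step 4: The remaining episodes.** Each remaining episode adds at most $1$ to the regret against $f$. At most $n\mathcal D$ of them are regular. Each block also has at most $(2D^2+2)(1+mH)=\mathcal O(D^2H^2\iota)$ warm-ups and probes. By Proposition B.1 and Lemma B.7,
$$\mathrm{Regret}(K)\le\mathcal O\Big(nLT_0+\frac{D^2H^2\iota K}n\Big)=\mathcal O\Big(DH\sqrt{\iota LT_0K}+LT_0\Big).$$
If $LT_0\le K$, the second term is absorbed by the first. Otherwise the trivial bound $K\le\sqrt{LT_0K}$ applies. Substituting $LT_0=\widetilde{\mathcal O}(D^6H^5(HD+B^2))$ and $D=dH+2$ completes the proof. ∎

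### B.4 Proof of Theorem 4.2

Use one state per layer, actions $a\in\{0,1\}^d$, and features $\phi(s,a)=a/\sqrt d$. Set $\epsilon=1/(8\sqrt K)$ and draw $\chi=(\chi_1,\dots,\chi_H)$ uniformly from $\{\pm1\}^{dH}$. The reward on layer $h$ is $\frac1{2H}+\epsilon\langle\chi_h,a\rangle$, and $R_k$ is Bernoulli with mean equal to the total reward. Since $\epsilon dH\le\frac18$, this reward is admissible with $B=1$, and all Bernoulli means lie in $[\frac14,\frac34]$.

Flipping one coordinate of $\chi$ changes each mean by at most $2\epsilon$. The KL divergence between the two laws of the interaction is then at most $K(2\epsilon)^2/(3/16)=\frac13$. By Pinsker's inequality, their total variation distance is below $\frac12$.

Averaged over $\chi$, the learner therefore chooses each of the $dH$ coordinates suboptimally with probability at least $\frac14$ in every episode. Each such choice costs $\epsilon$. The expected regret is at least $dHK\epsilon/4=dH\sqrt K/32$. ∎
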